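# A Short Convergence Proof for Bilateral Greedy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilateral greedy optimization (BILGO) minimizes a smooth convex function over the positive semidefinite cone by rank-1 updates. The main theorem of Hao, Yuan and Ghanem bounds its error after $k$ iterations by $4C/(k+3)$. We prove this theorem with one chain of inequalities and one telescoping sum. The proof needs no bound on the iterates, no auxiliary constrained problem and no nonlinear recursion. It gives the explicit constant $C=\frac L2(\operatorname{tr}\mathbf M^*)^2$, where $L$ is the smoothness constant and $\mathbf M^*$ is any minimizer. The ingredients come from earlier analyses of rescaled greedy and Frank-Wolfe methods, and the contribution is the simplification.

*Keywords:* Semidefinite Programming, Greedy Algorithm, Frank-Wolfe Algorithm, Conic Descent, Convergence Rate

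## 1. Introduction

Learning a metric or a kernel often amounts to minimizing a smooth convex function $F$ over the positive semidefinite (PSD) matrices of size $d\times d$, as in Eq (1).

$$\min_{\mathbf M}\ F(\mathbf M)\quad s.t.\ \ \mathbf M\succeq 0\tag{1}$$

BILGO solves Eq (1) by repeatedly taking the best combination of the current matrix and one rank-1 matrix. Hao, Yuan and Ghanem [1, Theorem 2] state that its iterates satisfy $F(\mathbf M^k)-F(\mathbf M^*)\le 4C/(k+3)$ for all $k\ge1$.

Rates of this kind have been proved in three main ways. **(i)** Frank-Wolfe arguments [2, 3, 4, 5] compare the update with a convex combination of the iterate and a rank-1 matrix [1, 6, 7]. The error term then involves the size of the iterate, which has to be bounded separately on a cone. **(ii)** Analyses of greedy methods with free rescaling [8, 9] use the orthogonality of the gradient to the iterate. They arrive at a nonlinear recursion, which a further lemma solves. **(iii)** Conic descent [10] brings rescaling to cones, and the analysis in [11] follows it through a sequence of lower models of the objective. The methods in (ii) and (iii) differ from BILGO, for which orthogonality can fail.

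This paper makes two contributions. **(i)** We prove the theorem from the sign of one directional derivative and a telescoping sum, without the auxiliary steps above. **(ii)** We obtain it with an explicit constant, which is optimal up to an absolute factor, and with any feasible matrix in place of $\mathbf M^*$.

Section 2 contains the algorithm and the entire proof. Section 3 discusses the constant, Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. BILGO algorithm

**Mathematical Notation:** We work in the space of symmetric $d\times d$ matrices, with inner product $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf{AB})$ and norm $\|\cdot\|_{\rm fro}$. Gradients are taken in this space, and $\Omega$ is the PSD cone.

Our hypothesis is that of [1]: $F$ is differentiable, and there is $L\ge0$ such that for all $\mathbf R,\mathbf T\in\Omega$,

$$0\le F(\mathbf R)-F(\mathbf T)-\langle\nabla F(\mathbf T),\mathbf R-\mathbf T\rangle\le\frac L2\|\mathbf R-\mathbf T\|_{\rm fro}^2.\tag{2}$$

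> **Algorithm 1** BILGO [1]
>
> Set $\mathbf M^0=\mathbf 0$. For $j=1,2,\dots$:
> 1. Take a unit eigenvector $\vec{\mathbf v}_j$ for the largest eigenvalue of $-\nabla F(\mathbf M^{j-1})$.
> 2. Let $\mathbf M^j$ minimize $F$ over $\Delta_j=\{\alpha\mathbf M^{j-1}+\beta\,\vec{\mathbf v}_j\vec{\mathbf v}_j^T:\ 0\le\alpha\le1,\ \beta\ge0\}\subset\Omega$.

As in [1], the minimum in Step 2 is taken to be attained. Ties may be broken arbitrarily. We omit the stopping tests, which only truncate the sequence.

### Convergence of BILGO

Fix any $\mathbf X\in\Omega$, for example a minimizer $\mathbf M^*$, and put

$$h_j=F(\mathbf M^j)-F(\mathbf X),\qquad \mathbf N_j=(\operatorname{tr}\mathbf X)\,\vec{\mathbf v}_j\vec{\mathbf v}_j^T,\qquad C=\frac L2(\operatorname{tr}\mathbf X)^2=\frac L2\|\mathbf N_j\|_{\rm fro}^2.$$

We first bound the slope of $F$ in the direction $\mathbf N_j$ by the current error.

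**Lemma 1.** *For every $j\ge1$, we have $\langle\nabla F(\mathbf M^{j-1}),\mathbf N_j\rangle\le-h_{j-1}$.*

**Proof:** Write $\mathbf M=\mathbf M^{j-1}$ and $\mathbf G=\nabla F(\mathbf M)$. Then

$$\langle\mathbf G,\mathbf N_j\rangle\ \le\ \langle\mathbf G,\mathbf X\rangle\ \le\ \langle\mathbf G,\mathbf X-\mathbf M\rangle\ \le\ -h_{j-1}.\tag{3}$$

The first inequality holds because $\mathbf G\succeq(\vec{\mathbf v}_j^T\mathbf G\vec{\mathbf v}_j)\mathbf I_d$ and $\mathbf X\succeq0$. For the second, $\mathbf M$ minimizes $F$ over a convex set containing $\mathbf 0$ (namely $\Delta_{j-1}$, with $\Delta_0=\{\mathbf 0\}$), so the derivative $\langle\mathbf G,-\mathbf M\rangle$ toward $\mathbf 0$ is nonnegative. The third is the left side of Eq (2). □

Summing this estimate over the iterations gives the theorem.

**Theorem 1.** *For every $\mathbf X\in\Omega$ and every $k\ge1$, Algorithm 1 satisfies*

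$$F(\mathbf M^k)-F(\mathbf X)\le\frac{4C}{k+3},\qquad C=\frac L2(\operatorname{tr}\mathbf X)^2.$$

**Proof:** The matrix $\mathbf M^{j-1}+\frac2{j+1}\mathbf N_j$ lies in $\Delta_j$. Hence the right side of Eq (2) and Lemma 1 give

$$h_j\ \le\ F\Big(\mathbf M^{j-1}+\frac2{j+1}\mathbf N_j\Big)-F(\mathbf X)\ \le\ \frac{j-1}{j+1}\,h_{j-1}+\frac{4C}{(j+1)^2}.\tag{4}$$

Multiply by $j(j+1)$ and sum over $j=1,\dots,k$. The terms $j(j+1)h_j$ telescope, leaving

$$k(k+1)\,h_k\ \le\ 4C\sum_{j=1}^k\frac j{j+1}\ \le\ 4C\,k\,\frac{k+1}{k+3}.\tag{5}$$

The last inequality holds because $x/(x+1)$ is concave for $x\ge0$ and the mean of $1,\dots,k$ is $(k+1)/2$. Divide by $k(k+1)$. □

## 3. The Constant

Nothing in this section or the next is needed for the proof above.

### 3.1. Recovering the original statement

Theorem 1 with $\mathbf X=\mathbf M^*$ implies Theorem 2 of [1]. If $\mathbf 0$ is optimal, every iterate is optimal, so suppose it is not.

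The constant of [1] is introduced, in the proof of its Lemma 3, as a bound on $\frac L2\|\mathbf N-\mathbf M\|_{\rm fro}^2$ for pairs $\mathbf M,\mathbf N\in\Omega$ with $\langle\nabla F(\mathbf M),\mathbf N-\mathbf M\rangle<0$. By our Lemma 1, $(\mathbf 0,\mathbf N_1)$ is such a pair, and it alone contributes $\frac L2(\operatorname{tr}\mathbf M^*)^2$. Our constant is therefore no larger. In fact the supremum over all such pairs is infinite, since $\mathbf N_1$ can be scaled up. The comparison remains valid if one keeps only the pairs $(\mathbf M^{j-1},\tau\vec{\mathbf v}_j\vec{\mathbf v}_j^T)$ along the run, for some $\tau\ge\operatorname{tr}\mathbf M^*$.

One could instead define $C$ by the conclusion of that lemma: the linearization error of each step $\pi(\mathbf N_j-\mathbf M^{j-1})$, $0\le\pi\le1$, is at most $\pi^2C$. The proof covers this reading too. Such a step stays in $\Delta_j$, and its direction has slope at most $-h_{j-1}$ by the first and third inequalities of Eq (3). Hence Eqs (4) and (5) hold with $\mathbf N_j-\mathbf M^{j-1}$ in place of $\mathbf N_j$.

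### 3.2. Sharpness

The usual sparsity example [3, 5] shows that Theorem 1 is tight within a factor of 16. Let $d=2k$, $F(\mathbf M)=\frac12\|\mathbf M-\mathbf I_d\|_{\rm fro}^2$ and $\mathbf X=\mathbf I_d$, so that $L=1$ and $C=2k^2$. Since $\mathbf M^k$ has rank at most $k$, the matrix $\mathbf M^k-\mathbf I_d$ has the eigenvalue $-1$ at least $k$ times. Thus $h_k\ge k/2=C/(4k)$.

## 4. Connections to Existing Work

We now record what the proof borrows and what it removes. In both examples below, $d=2$, $x=\mathbf M_{11}$ and $y=\mathbf M_{22}$.

1. *Connection with Hao, Yuan and Ghanem's proof*: The proof in [1] moves along $\tau\vec{\mathbf v}\vec{\mathbf v}^T-\mathbf M$ with a step proportional to a duality gap. It must bound the length of that direction, show that the step is at most 1, and solve a recursion of the form $h_{k+1}\le h_k-h_k^2$. None of these tasks arises here. The length of $\mathbf N_j$ is known exactly, every nonnegative step along it is admissible, and Eq (4) is linear.

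2. *Connection with Laue's proof*: Laue [6] analyses the same search with $\alpha\ge0$ unrestricted above. He passes to a problem of fixed trace $t\ge\operatorname{tr}\mathbf M^*$, computes its duality gap, and applies the Frank-Wolfe induction. That final calculation is about as short as ours, but it applies a curvature constant of the trace-$t$ problem at the iterates. It therefore also needs a trace bound on every iterate. Aguirre, Monteiro and Sujanani [7] obtain such a bound from bounded sublevel sets. The size of the iterates likewise enters the rate in [12].

   For BILGO, no such bound follows from $L$ and $\operatorname{tr}\mathbf M^*$. For $R\ge1$, let
   $$F=\tfrac12\max(0,1-3x-y)^2+\tfrac12(1-x/R-y)^2+\tfrac12(1-y)^2.$$
   Eq (2) holds with $L=13$, and the only minimizer in $\Omega$ is $\operatorname{diag}(0,1)$. Yet $-\nabla F(\mathbf 0)=\operatorname{diag}(3+1/R,\,3)$, so $\mathbf M^1=\operatorname{diag}(R,0)$ is arbitrarily large. Theorem 1 gives the error bound $26/(k+3)$ for every $R$. The middle inequality of Eq (3) replaces both the boundedness assumption and the fixed-trace problem.

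3. *Connection with rescaled greedy methods and conic descent*: These are the closest predecessors. The idea of using optimality under rescaling to remove the iterate from the estimate appears in Temlyakov [8] and Gao and Petrova [9], and for cones in Duchi, Hinder, Naber and Ye [10]. Conic descent already has a rate whose constant depends only on $L$ and the norm of a solution [10, 11]. The trial step in Eq (4) is the one used by Li and Giannakis [11].

   Those algorithms enforce $\langle\nabla F(\mathbf M),\mathbf M\rangle=0$. Because of the restriction $\alpha\le1$, BILGO does not. For $F=(x-y-2)^2+(y-2)^2$, it produces $\mathbf M^1=\operatorname{diag}(2,0)$ and $\mathbf M^2=\operatorname{diag}(2,1)$, and $\langle\nabla F(\mathbf M^2),\mathbf M^2\rangle=-4$. Lemma 1 uses only the inequality $\langle\nabla F(\mathbf M),\mathbf M\rangle\le0$.

   Our proof adapts these arguments and prunes them. It drops the gradient-dependent step and the recursion lemma of [9], and the lower models of [11] together with their lemma. It also needs no bounded sublevel set [9], recession condition [10] or strict convexity [11]. The saving here is smaller than in items 1 and 2, and some of the omitted machinery serves other goals in those papers, such as Banach spaces and momentum.

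4. *Connection with Freund and Grigas's summation*: The step $2/(j+1)$ and the weights $j(j+1)$ are standard for the Frank-Wolfe method [5, 13]. Freund and Grigas [13, Bound 3.1] reach the sum in Eq (5) on a compact domain, through a general theorem on step-size sequences and a separate estimate of the first step. The last inequality of Eq (5) is their Proposition A.3. Here it is read off from concavity, and the first step needs no separate treatment because $h_0$ has coefficient zero in Eq (4).

## 5. Conclusions and Future Work

Every BILGO search region is convex and contains the origin, so shrinking an iterate cannot improve it. The analysis can therefore use a purely additive rank-1 step of known length, and summing over these steps gives the bound $2L(\operatorname{tr}\mathbf M^*)^2/(k+3)$. We have not determined the best numerical factor in this bound. By Section 3.2, it lies between $1/8$ and $2$.
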